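# Recovering the Features of Sparse Generalized Linear Models from Their Dual Iterates

Claude

*Autonomous unpublished manuscript*

**Abstract.** When cyclic coordinate descent is applied to an $\ell_1$-regularized Generalized Linear Model (GLM), the fitted values $X\beta^{(t)}$, or dual iterates, end up following a Vector AutoRegressive (VAR) model. Dual extrapolation uses this model to estimate their limit. We ask whether it also determines the design matrix. We characterize the matrices $A$ that can occur in the model, and show that the ways of writing $A$ as one epoch of coordinate descent correspond to the invariant flags of $(\mathrm{Id}-A)(\mathrm{Id}-A^*A)^{-1}$. For a generic Lasso with $S$ selected features, $S+2$ dual iterates following a warm start give each of these features by linear algebra. Late iterates alone leave at most $2^{S-1}$ possibilities, and this bound is attained. For logistic regression and other non-quadratic analytic losses, late iterates generically determine the selected features uniquely.

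## 1 Introduction

The Lasso and sparse logistic regression are commonly solved by cyclic coordinate descent (Friedman et al., 2010). Under a non-degeneracy condition, the signs of the iterates agree with those of the solution $\hat\beta$ after finitely many epochs. Massias et al. (2020) showed that the dual iterates $X\beta^{(t)}$ then form a VAR sequence, exactly for the Lasso and asymptotically for other GLMs, and extrapolated this sequence to build better dual points. The same structure underlies local rates (Klopfenstein et al., 2020) and primal acceleration (Bertrand and Massias, 2021).

These works go from the design to the VAR model. Yet the extrapolation step uses the dual iterates alone, and from them it learns about $X\hat\beta=\sum_j\hat\beta_jx_j$. This suggests the converse question: *which VAR models come from coordinate descent, and do the dual iterates determine the individual terms $\hat\beta_jx_j$?* The iterates are seen only at the ends of epochs, when the updates of all features have been added together.

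Two lines of earlier work are close to this question:

- *Products of projections.* By a theorem of Crimmins, $A$ is a product of two orthogonal projections if and only if $AA^*A=A^2$ (see Corach and Maestripieri, 2011). Kuo and Wu (1989) describe products of unrestricted length, and Oikhberg (1999) estimates the length needed. We know of no earlier exact criterion for a prescribed length above two. Flags are known to parametrize factorizations of isometries into reflections (Brady and Watt, 2002), and invariant subspaces play this role for rational matrix functions (Bart et al., 1979).
- *Reconstruction from the output of a solver.* Balle et al. (2022) recover one sample from a fitted GLM when the other samples are known. For block updates, van Kesteren et al. (2019) note that exchanged predictions reveal the span of a block, and argue that its features remain undetermined. Shumaylov et al. (2025) study when one trajectory determines a dynamical system. Here the system must also be split into its elementary steps.

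In this paper we answer the question as follows, with $S$ the number of selected features and $n$ the number of samples.

- We characterize the VAR matrices of coordinate descent and all their factorizations (Theorem 3). This yields a criterion of Crimmins' type for any number of projections with independent kernels.
- For the Lasso, $S+2$ dual iterates after a warm start generically give every $\hat\beta_jx_j$ in $O(nS^2)$ operations (Theorem 7). Late iterates leave at most $2^{S-1}$ candidates, and exactly that many on an open set of problems (Theorem 9).
- For non-quadratic analytic losses and almost every design with $S<n$, any tail of the run started at zero gives every $\hat\beta_jx_j$ (Theorem 13). For logistic regression, neither the labels nor the regularization parameter are needed.

Section 2 sets up the problem and proves the factorization theorem. Section 3 applies it to the Lasso, and Section 4 to the other models.

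**Notation.** The columns of $X\in\mathbb R^{n\times p}$ are the $x_j$, the canonical basis vectors are the $e_j$, and $\mathbf 1$ is the vector of ones. We write $\langle v,w\rangle_D=v^\top Dw$, with norm $\|\cdot\|_D$, and $\mathrm{ST}$ for soft-thresholding. In a Euclidean space $E$ of dimension $S$, $A^*$ is the adjoint of $A$ and $\|A\|$ its operator norm. A *flag* is a chain of subspaces $E_0\subset\dots\subset E_S$ with $\dim E_j=j$. A vector $v$ is *cyclic* for $A$ if $v,Av,\dots,A^{S-1}v$ is a basis. "Almost every" refers to Lebesgue measure. We often use that a non-zero analytic function on a connected open set vanishes only on a null set.

## 2 Sparse GLMs, VAR matrices and their factorizations

Let $\lambda>0$ and $F(w)=\sum_{i=1}^nf_i(w_i)$, where each $f_i$ is real analytic, bounded below, and satisfies $0<f_i''\le1/\gamma$. We consider

$$\hat\beta\in\operatorname*{argmin}_{\beta\in\mathbb R^p}\ F(X\beta)+\lambda\|\beta\|_1. \tag{1}$$

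This covers the Lasso, $f_i(t)=\frac12(y_i-t)^2$ with $\gamma=1$, and logistic regression, $f_i(t)=\log(1+e^{-y_it})$ with $\gamma=4$. One epoch of coordinate descent maps $\beta^{(t)}$ to $\beta^{(t+1)}$ by performing, for $j=1,\dots,p$,

$$\beta_j\leftarrow \mathrm{ST}\Big(\beta_j-\frac{\gamma\,x_j^\top\nabla F(X\beta)}{\|x_j\|^2},\ \frac{\gamma\lambda}{\|x_j\|^2}\Big).$$

The following facts are standard (see Tibshirani, 2013, for uniqueness).

**Lemma 1.** *For almost every $X$, Problem (1) has a unique solution, the features in its support $\mathcal S$ are linearly independent, and it is non-degenerate: $|x_j^\top\nabla F(X\hat\beta)|<\lambda$ for $j\notin\mathcal S$. From any starting point, $\beta^{(t)}\to\hat\beta$, and $\operatorname{sign}\beta^{(t)}=\operatorname{sign}\hat\beta$ for large $t$.*

**Proof.** By strict convexity, $X\hat\beta$ and $\hat\theta=-\nabla F(X\hat\beta)/\lambda$ are unique. For almost every $X$, any $n$ or fewer columns are independent, and no $n+1$ equations $x_j^\top\theta=\pm1$ have a common solution. The features with $|x_j^\top\hat\theta|=1$ are thus independent, so $\hat\beta$ is unique. If one of them has $\hat\beta_j=0$, then $\hat\theta$ is also the dual solution of the problem without $x_j$. That solution does not depend on $x_j$, so this event is null by Fubini's theorem.

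Each update lowers the coercive objective by at least $\|x_j\|^2/(2\gamma)$ times its squared length. Cluster points are therefore fixed by all updates, and equal $\hat\beta$. Convergence to a non-degenerate solution implies sign identification (Massias et al., 2020, Theorem 9). ∎

From now on $S=|\mathcal S|\ge1$, and $x_1,\dots,x_S$ denote the selected features in their order of update. We equip $E=\operatorname{Span}(x_1,\dots,x_S)$ with $\langle\cdot,\cdot\rangle_D$, where $D=\operatorname{diag}\big(f_i''((X\hat\beta)_i)\big)$, and set

$$\omega_j=\gamma\,\|x_j\|_D^2/\|x_j\|^2\in(0,1]. \tag{2}$$

In a Euclidean space, let $R(v,\omega)$ be the relaxed projection $w\mapsto w-\omega\langle v,w\rangle v/\langle v,v\rangle$. After sign identification, one epoch acts on $X\beta-X\hat\beta\in E$ by a map whose differential at $0$ is the *VAR matrix*

$$A=R(x_S,\omega_S)\cdots R(x_1,\omega_1) \tag{3}$$

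(Massias et al., 2020, Propositions 10 and 17). For the Lasso, $D=\mathrm{Id}$, every $\omega_j$ is $1$, and the map is exactly $A$.

**Definition 2 (Factorization).** *Let $A$ be a linear map of a Euclidean space of dimension $S$. A factorization of $A$ is an identity $A=R(v_S,\omega_S)\cdots R(v_1,\omega_1)$ in which $(v_j)$ is a basis and $\omega\in(0,2)^S$. Rescaling the $v_j$ gives the same factorization.*

When $\|A\|<1$, we define

$$N=(\mathrm{Id}-A)^{-1},\qquad W=N^*(\mathrm{Id}-A^*A)N,\qquad C=(\mathrm{Id}-A)(\mathrm{Id}-A^*A)^{-1}. \tag{4}$$

**Theorem 3 (Factorizations and flags).** *The map $A$ has a factorization if and only if $\|A\|<1$ and all eigenvalues of $C$ are real. In this case, $E_j=\operatorname{Span}(v_1,\dots,v_j)$ defines a bijection from the factorizations of $A$ to the $C$-invariant flags. The vector $v_j$ spans the $W$-orthogonal complement of $E_{j-1}$ in $E_j$, and $C$ acts on $E_j/E_{j-1}$ as the scalar $1/(2-\omega_j)$.*

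**Proof.** We work in orthonormal coordinates. Given a basis $V=[v_1|\dots|v_S]$ and $\omega\in(0,2)^S$, let $H=V^\top V$. Let $M$ be lower triangular, with $M_{jj}=H_{jj}/\omega_j$ and $M_{jk}=H_{jk}$ for $j>k$.

Apply the factors in turn to a vector $w$. Step $j$ subtracts $\tau_jv_j$, where $M_{jj}\tau_j=v_j^\top(w-\sum_{k<j}\tau_kv_k)$. Thus $M\tau=V^\top w$, and the product equals $\mathrm{Id}-VM^{-1}V^\top$. This is the classical link between projection and relaxation methods (Björck and Elfving, 1979). Hence $(V,\omega)$ is a factorization of $A$ if and only if $\mathrm{Id}-A$ is invertible and

$$V^\top NV=M. \tag{5}$$

Whenever $N$ exists, $W=N+N^\top-\mathrm{Id}$. Moreover $W\succ0$ if and only if $\|A\|<1$, and then $C=W^{-1}N^\top$.

Suppose that (5) holds. Then $\Delta=V^\top WV=M+M^\top-H$ is diagonal, with entries $H_{jj}(2-\omega_j)/\omega_j>0$. So $\|A\|<1$, the $v_j$ are $W$-orthogonal, and

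$$V^{-1}CV=\Delta^{-1}M^\top \tag{6}$$

is upper triangular with diagonal entries $1/(2-\omega_j)$. The flag is therefore invariant, and it determines the factorization as stated.

Conversely, let $\|A\|<1$. Invariant flags exist exactly when $C$ has a real spectrum. Take one, and let $V$ be a $W$-orthogonal basis adapted to it. Then $\Delta=V^\top WV$ is diagonal and positive, and $V^\top N^\top V=\Delta V^{-1}CV$ is upper triangular. So $M'=V^\top NV$ is lower triangular and satisfies $M'+M'^\top=H+\Delta$. This gives $M'_{jk}=H_{jk}$ for $j>k$, and $M'_{jj}>H_{jj}/2$. Equation (5) follows with $\omega_j=H_{jj}/M'_{jj}\in(0,2)$. ∎

**Corollary 4.**

1. *$A$ has a factorization with $\omega=\mathbf 1$ if and only if $\|A\|<1$ and $C-\mathrm{Id}$ is nilpotent. It is unique if and only if $\operatorname{rank}A=S-1$, or equivalently $\langle v_j,v_{j+1}\rangle\ne0$ for all $j<S$.*
2. *If $A$ has a factorization with distinct $\omega_j$, it has exactly $S!$ factorizations, one for each ordering of these numbers.*
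3. *$A$ is a product of $m$ orthogonal projections whose kernels have direct sum $E$ if and only if $\|A\|<1$ and $(C-\mathrm{Id})^m=0$.*

**Proof.** 1. The criterion follows from Theorem 3. For unit vectors $v_j$, (6) shows that the matrix of $C-\mathrm{Id}$ is the strictly upper triangular part of $H$. It has rank $S-1$ exactly when no $H_{j,j+1}$ vanishes. It is then similar to a single Jordan block, and has one invariant flag. Its rank is that of $A$, because $C-\mathrm{Id}=-(\mathrm{Id}-A^*)A(\mathrm{Id}-A^*A)^{-1}$. If $H_{j,j+1}=0$, two factors commute and can be exchanged.

2\. The eigenvalues of $C$ are real and distinct, so its invariant flags correspond to the orderings of its eigenvectors.

3\. Orthonormal bases of the kernels give a factorization with $\omega=\mathbf 1$, in which $C-\mathrm{Id}$ is strictly block triangular with $m$ blocks. Conversely, refine the chain $\operatorname{Ker}(C-\mathrm{Id})^l$, $l\le m$, into a flag, which is then invariant. In the associated factorization, the diagonal blocks of $C-\mathrm{Id}$ vanish. The vectors of each block are thus orthogonal, and their factors multiply to an orthogonal projection. ∎

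**Remark 5 (Proximal gradient descent).** After sign identification, proximal gradient descent subtracts from $X\beta$ the vector $\gamma\big(X_{\mathcal S}X_{\mathcal S}^\top\nabla F(X\beta)+\lambda X_{\mathcal S}s\big)/\|XX^\top\|$, where $s=\operatorname{sign}\hat\beta_{\mathcal S}$. Let $O$ be orthogonal and close to the identity, with $Os=s$. Replacing $(X_{\mathcal S},\beta_{\mathcal S})$ by $(X_{\mathcal S}O,O^\top\beta_{\mathcal S})$ preserves the optimality conditions and the late dual iterates. For this solver, the compatible designs therefore contain a family of dimension $(S-1)(S-2)/2$.

## 3 An exact VAR: the Lasso case

In this section $H=X_{\mathcal S}^\top X_{\mathcal S}=M+U$, with $M$ lower triangular and $U$ strictly upper triangular. The matrix of $A$ in the basis $(x_j)$ is $G=-M^{-1}U$, and $\hat\beta_{\mathcal S}=H^{-1}(X_{\mathcal S}^\top y-\lambda s)$. We first show that a single trajectory generically spans the range of $A$.

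**Lemma 6.** *Let $S\ge2$, and let $\mathbb K$ be the field of real rational functions in the entries of the symmetric matrix $H$ and in any further indeterminates. The polynomial $\det(\mathrm{Id}-zG)\in\mathbb K[z]$ is irreducible of degree $S-1$. If $u\in\mathbb K^S$ and $Gu\ne0$, then $Gu,\dots,G^{S-1}u$ are independent over $\mathbb K$.*

**Proof.** Up to the factor $\det M$, the polynomial is $\det(M+zU)$, whose leading term is $\pm H_{12}H_{23}\cdots H_{S-1,S}H_{S1}\,z^{S-1}$. Write it as a product of two elements of $\mathbb R[H,z]$. Both are homogeneous in $H$. At $z=1$ their product is the generic symmetric determinant, which is irreducible, so one factor depends on $z$ only. At $H=\mathrm{Id}$ the product is $1$, so that factor is constant. Gauss's lemma gives irreducibility over $\mathbb K$.

The characteristic polynomial of $G$ is thus $x\chi(x)$, with $\chi$ irreducible of degree $S-1$. Since $\chi(G)Gu=0$, the minimal polynomial of the non-zero vector $Gu$ is $\chi$. ∎

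### 3.1 Warm starts

> **Algorithm 1: Lasso features from dual iterates**
>
> **Input:** $r_t=X\beta^{(t)}$ for $t=0,\dots,S+1$.
>
> 1. Set $\delta_t=r_{t+1}-r_t$ and $E=\operatorname{Span}(\delta_0,\dots,\delta_{S-1})$.
> 2. Define $A$ on $E$ by $A\delta_t=\delta_{t+1}$ for $t<S$, and compute $N,W,C$ by (4).
> 3. Take $w\neq0$ in $\operatorname{Ker}A^*$. Obtain $v_1,\dots,v_S$ by $W$-orthogonalizing $(C-\mathrm{Id})^{S-1}w,\dots,(C-\mathrm{Id})w,w$, in this order.
> 4. **Return** the components of $r_0+N\delta_0$ along $v_1,\dots,v_S$.

**Theorem 7 (Recovery from $S+2$ iterates).** *Suppose that $\operatorname{sign}\beta^{(t)}=\operatorname{sign}\hat\beta$ for $0\le t\le S+1$, and that $\delta_0,\dots,\delta_{S-1}$ are independent. Then Algorithm 1 returns $(\hat\beta_1x_1,\dots,\hat\beta_Sx_S)$ in $O(nS^2)$ arithmetic operations.*

*Fix $y$ and $\lambda'>0$. For almost every $X$ whose solution at $\lambda'$ is non-zero, both hypotheses hold when $\beta^{(0)}$ is that solution and $\lambda\ne\lambda'$ is close enough to $\lambda'$.*

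**Proof.** The errors $r_t-X\hat\beta$, and hence the $\delta_t$, are multiplied by $A$ at each epoch. Steps 1 and 2 therefore find $E$ and $A$, and $r_0+N\delta_0=X\hat\beta$. The map $A$ is singular and has a cyclic vector, so its rank is $S-1$. By Corollary 4, (3) is its only factorization. The range of $A$ is orthogonal to $x_S$, so $w$ is a multiple of $x_S$. The Jordan chain of Step 3 is thus adapted to the invariant flag, and Theorem 3 gives $v_j\in\mathbb Rx_j$. Passing to and from coordinates on $E$ costs $O(nS^2)$, and the rest costs $O(S^3)$.

For the second claim, apply Lemma 1 at $\lambda'$. For $\lambda$ near $\lambda'$ the solution keeps its signs, and the initial error is $u=(\lambda-\lambda')H^{-1}s$. An update that preserves the signs does not increase $\|X\beta-X\hat\beta\|$. By non-degeneracy and induction, all updates preserve the signs when $|\lambda-\lambda'|$ is small.

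We have $x_S^\top X_{\mathcal S}u=(\lambda-\lambda')s_S\ne0$, so $u$ is outside the range of $G$. This settles $S=1$. For $S\ge2$ and generic $H$, $\operatorname{Ker}G=\mathbb Re_1$ and $s\notin\mathbb RHe_1$, so $Gu\neq0$. By Lemma 6, $u$ is cyclic for almost every $X$. Then $\delta_0=(A-\mathrm{Id})X_{\mathcal S}u$ is cyclic for $A$. ∎

### 3.2 Late iterates

The first iterate matters in Theorem 7, since all later errors are orthogonal to $x_S$. Put $d=S-1$, and take orthonormal coordinates on $E$ in which $x_S\in\mathbb Re_S$. Then $A$ has the form

$$A_b=\begin{pmatrix}B&b\\0&0\end{pmatrix},\qquad B\in\mathbb R^{d\times d},\quad b\in\mathbb R^d,$$

and late iterates involve $B$ only. We call an ordered list of $S$ independent lines of $E$ *compatible* if it ends with $\mathbb Re_S$ and the product (3), formed with these lines and $\omega=\mathbf 1$, restricts to $B$ on $e_S^\perp$.

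By reversing the factors, $A_b$ has a factorization with $\omega=\mathbf 1$ if and only if $A_b^\top$ has one. By Corollary 4, this means that $\|A_b\|<1$ and that, as polynomials in $\xi$,

$$\det\big(\mathrm{Id}-A_bA_b^\top-(1-\xi)(\mathrm{Id}-A_b)\big)=\xi^S\det(\mathrm{Id}-A_b).$$

Let $Q(\xi)=B-BB^\top+\xi(\mathrm{Id}-B)$. Expanding along the last row turns this identity into

$$\Psi(\xi;b):=\det\big(Q(\xi)-bb^\top\big)=\xi^d\det(\mathrm{Id}-B). \tag{7}$$

Since $\Psi=\det Q-b^\top\operatorname{adj}(Q)\,b$, the coefficients of $1,\dots,\xi^{d-1}$ give $d$ quadratic equations in $b$. If $B$ is invertible, then $A_b$ has rank $S-1$, so a factorization is unique and ends with $\mathbb Re_S$. In that case compatible lists correspond bijectively to the real solutions of (7) with $\|A_b\|<1$. We call a solution *regular* if the Jacobian of the $d$ equations is invertible there.

**Lemma 8.** *For all $d\ge0$ and $\delta\in(0,1)$, there is an invertible $B$ with $\|B\|<\delta$ for which (7) has $2^d$ regular real solutions, all of norm less than $\delta$.*

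**Proof.** For $d=0$ the empty vector is the only solution, and empty determinants equal $1$. For $d=1$, take $B>0$ small and $b=\pm\sqrt{B-B^2}$.

To pass from $d$ to $d+2$, replace $B$ by $B\oplus\varepsilon J$ and $b$ by $(b,\tau)$, with $J\in\mathbb R^{2\times2}$ and $\tau\in\mathbb R^2$. Let $Q_\varepsilon(\xi)=\varepsilon J-\varepsilon^2JJ^\top+\xi(\mathrm{Id}-\varepsilon J)$. By the matrix determinant lemma, the new system is

$$\det Q_\varepsilon(\xi)\,\Psi(\xi;b)=\xi^{d+2}\det(\mathrm{Id}-B)\det(\mathrm{Id}-\varepsilon J)+\det Q(\xi)\;\tau^\top\operatorname{adj}\big(Q_\varepsilon(\xi)\big)\tau. \tag{8}$$

*Choice of $\tau$.* The right-hand side does not involve $b$, and it must be divisible by the quadratic $\det Q_\varepsilon$. Substitute $\xi=\varepsilon\zeta$ and $\tau=\varepsilon^{(d+1)/2}w$. Divide the right-hand side by $\varepsilon^{d+2}$ and the quadratic by $\varepsilon^2$. Divisibility becomes two equations in $w$, analytic in $\varepsilon$ near $0$. As $\det Q(0)=\det B\det(\mathrm{Id}-B)$, at $\varepsilon=0$ they read

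$$\zeta^{d+2}+\det B\,\big(w^\top\operatorname{adj}(J)w+\zeta\|w\|^2\big)\equiv0\mod\det(J+\zeta\,\mathrm{Id}). \tag{9}$$

Choose $\phi\in(0,\pi)$ with $\sin((d+2)\phi)\det B<0$, and take

$$J=\begin{pmatrix}-\cos\phi&\kappa\sin\phi\\-\kappa^{-1}\sin\phi&-\cos\phi\end{pmatrix},\qquad \kappa>1.$$

The modulus in (9) has roots $e^{\pm i\phi}$, so $\zeta^{d+2}\equiv\big(\zeta\sin((d+2)\phi)-\sin((d+1)\phi)\big)/\sin\phi$. Moreover $w^\top\operatorname{adj}(J)w=-\|w\|^2\cos\phi-(\kappa-\kappa^{-1})w_1w_2\sin\phi$. Hence (9) is equivalent to

$$w_1^2+w_2^2=c_1,\qquad(\kappa-\kappa^{-1})\,w_1w_2=c_0,$$

where $c_1>0$ and $c_0$ do not depend on $\kappa$. Fix $\kappa$ large. These two conics then meet transversally at four real points. By the implicit function theorem, for small $\varepsilon>0$ the divisibility condition has four regular solutions $\tau=O(\varepsilon^{(d+1)/2})$.

*Choice of $b$.* For each such $\tau$, divide (8) by $\det Q_\varepsilon$. The right-hand side becomes a polynomial of degree $d$ with leading coefficient $\det(\mathrm{Id}-B)$, which tends to $\xi^d\det(\mathrm{Id}-B)$ as $\varepsilon\to0$. The $2^d$ regular solutions of (7) therefore persist, and we obtain $2^{d+2}$ real solutions. They are regular, because splitting (8) into remainder and quotient modulo $\det Q_\varepsilon$ makes the Jacobian block triangular with invertible diagonal blocks. The norm bounds hold for small $\varepsilon$. ∎

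**Theorem 9 (Sharp count for late iterates).** *Fix $\lambda>0$.*

1. *For almost every $(X,y)$ with $2\le S<n$, any tail of the dual iterates of the run started at $0$ determines $S$, $E$, $\mathbb Rx_S$ and $B$. There are at most $2^{S-1}$ compatible lists. If $y$, $\lambda$ and $\|x_1\|,\dots,\|x_S\|$ are also known, only the true list remains.*
2. *For all $2\le S<n$, there is a non-empty open set of $(X,y)\in\mathbb R^{n\times S}\times\mathbb R^n$ on which the bound is attained. On this set, $2^{S-1}$ designs with distinct lists of lines produce the same late dual iterates, with the same $y$ and $\lambda$, from suitable starting points.*

**Proof.** *Second claim.* Take $B$ from Lemma 8 with $\delta$ small. Each of the $2^d$ solutions has $\|A_b\|<2\delta<1$, and so gives a compatible list. Let $V_b$ be its matrix of unit vectors. We have $V_b^\top WV_b=\mathrm{Id}$ with $W=\mathrm{Id}+O(\delta)$, hence $V_b^{-1}=V_b^\top+O(\delta)$.

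There is a unit vector $r$ with $|v^\top r|\ge c$ for all $S2^d$ columns $v$ of these matrices, where $c>0$ depends on $S$ only. Indeed, the excluded bands cannot cover the sphere when $c$ is small. For small $\delta$, the entries of $V_b^{-1}r$ and $V_b^\top r$ thus have the same non-zero signs.

Embed $\mathbb R^S$ in $\mathbb R^n$, set $y=2r$, and let $X_b$ have the columns $\lambda v/(v^\top r)$. Then $X_b^\top(y-r)=\lambda\mathbf 1$, and $r=X_b\hat\beta$ for a vector $\hat\beta>0$, which is therefore the solution. A run started at the fitted value $r+w$, with $w\in e_S^\perp$ small, has dual iterates $r+B^tw$ for every $b$. Every run for $X_b$ eventually takes this form. Regular solutions and strict sign conditions persist under small perturbations, so the construction extends to a neighborhood of any one pair $(X_b,y)$.

*What the tail determines.* Fix the support, its signs $s$, an identification time $t_0$, and the signs of $\beta^{(1)},\dots,\beta^{(t_0)}$. There are countably many choices. For each, $u=\beta^{(t_0)}_{\mathcal S}-\hat\beta_{\mathcal S}$ is given by a rational formula in $(X,y)$. We claim that $Gu,\dots,G^{S-1}u$ are independent almost everywhere. It is enough to check this for the formula at one point, even if the prescribed signs do not occur there.

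Take the other features orthogonal to $E$, which is possible as $S<n$. The formula then depends only on $(H,\hat\beta_{\mathcal S})$, and this pair ranges over an open set. The error starts at $-\hat\beta_{\mathcal S}$. Each update replaces $u_j$ either by $-\hat\beta_j$, or by

$$-\sum_{k\ne j}H_{jk}u_k/H_{jj}+\lambda(s_j\mp1)/H_{jj}.$$

The vector $Gu$ results from $S$ more such updates. If $H$ has negative off-diagonal entries and $\hat\beta_{\mathcal S}>0$, the part of the error that is linear in $\hat\beta_{\mathcal S}$ stays entrywise negative. So $Gu$ is a non-zero rational function, and Lemma 6 proves the claim.

Lemma 6 also shows that $B$ is invertible almost everywhere. Hence arbitrarily late errors span $E\cap x_S^\perp$ and determine $B$. The limit $X\hat\beta$ lies outside this hyperplane almost everywhere, since $x_S^\top X\hat\beta=x_S^\top y-\lambda s_S$. This gives $E$, $S$ and $\mathbb Rx_S$.

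*The bound.* We use Bézout's theorem in the following form: an intersection of $d$ complex projective quadrics has at most $2^d$ irreducible components (Fulton, 1998, Example 12.3.1). For the matrix of Lemma 8, the $2^d$ isolated solutions leave no room for a solution at infinity. So the resultant of the quadratic parts of (7) is non-zero there, a property that does not depend on the orthonormal coordinates.

In the coordinates obtained by orthonormalizing $x_S,\dots,x_1$, this resultant is an analytic function of $H\succ0$. It is non-zero at $V_b^\top V_b$, hence almost everywhere. Where it is non-zero, (7) defines a projective variety that misses a hyperplane. Such a variety is finite, and here it has at most $2^d$ points.

*Side information.* Let $V$ and $V'$ be the matrices of unit vectors of the true list and of a compatible one. The optimality conditions for both, with the same residual and the same norms, give $V'^\top V^{-\top}(s_j/\|x_j\|)_j=(s'_j/\|x_j\|)_j$ for some signs $s'$. The finitely many $V'$ depend only on the directions of the $x_j$. For fixed directions the equation is linear in the $1/\|x_j\|$. It fails almost everywhere unless $V'^\top V^{-\top}$ is diagonal, in which case the lists coincide. ∎

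## 4 Generalized linear models

For other losses the VAR model holds only asymptotically. On the other hand $\det A=\prod_j(1-\omega_j)$ is generically non-zero, so no direction of $E$ is lost.

**Assumption 10.** *None of the functions $f_i''$ is constant.*

Fix a support of size $S<n$ and its signs $s$. We parametrize designs by $\eta=(Z,X_{\mathcal S^c})$, where $Z$ has the columns $z_j=\hat\beta_jx_j$. The optimality conditions give

$$x_j=-\lambda s_j\,z_j\big/\big(z_j^\top\nabla F(Z\mathbf 1)\big). \tag{10}$$

Thus $X$ is a smooth function of $\eta$, and null sets of parameters correspond to null sets of designs. The objects $D$, $\omega$ and $A$ depend on $Z$ only. They make sense for every $Z$ of rank $S$, whether or not it comes from Problem (1).

Let $\Theta$ be the open set of $\eta$ such that $\operatorname{rank}Z=S$, no column of $X_{\mathcal S^c}$ vanishes, and all $\omega_j<1$. The equality $\omega_j=1$ requires $Z_{ij}\big(1-\gamma f_i''((Z\mathbf 1)_i)\big)=0$ in each of the $n\ge2$ rows. Since also $S<n$, the complement of $\Theta$ is an analytic set of codimension at least two. So $\Theta$ is connected.

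### 4.1 From the dual iterates to the VAR matrix

In the variables $u_j=\beta_j/\hat\beta_j-1$, the update of a selected coordinate either sets $u_j=-1$, or reads

$$u_j\leftarrow u_j-\frac{\gamma}{\|z_j\|^2}\,z_j^\top\big(\nabla F(X\beta)-\sigma\nabla F(Z\mathbf 1)\big), \tag{11}$$

where $\sigma=1$ if the new $\beta_j$ has the sign $s_j$, and $\sigma=-1$ otherwise.

After sign identification, $\sigma=1$ and $X\beta=Z(\mathbf 1+u)$. This defines an epoch map $\Phi$ on $\mathbb R^S$ for every $\eta\in\Theta$. It performs coordinate descent on the strictly convex function $F(Z(\mathbf 1+u))-\nabla F(Z\mathbf 1)^\top Zu$, which is minimal at $0$ and hence coercive. As in Lemma 1, all its orbits tend to $0$. Its Jacobian $G$ at $0$ is the matrix of $A$ in the basis $(z_j)$. By Theorem 3 and the definition of $\Theta$, the eigenvalues of $G$ satisfy $0<|\mu_j|<1$.

We call the $\mu_j$ *independent* if the numbers $\mu^\alpha=\prod_j\mu_j^{\alpha_j}$, $\alpha\in\mathbb N^S$, are distinct. Poincaré's linearization theorem then gives a unique analytic germ $h(v)=v+O(\|v\|^2)$ with $\Phi\circ h=h\circ G$ (Arnold, 1988, §25). Every orbit equals $h(G^tv)$ for large $t$, for a unique $v$.

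Now fix an identification time $t_0$ and the signs of $\beta^{(1)},\dots,\beta^{(t_0)}$, for the run started at $0$. With these signs prescribed, every update is analytic in $\eta$. So $u^{(t_0)}=\bar u(\eta)$, where $\bar u$ is defined and analytic on all of $\Theta$.

**Lemma 11.** *Under Assumption 10, for almost every $\eta\in\Theta$ the $\mu_j$ are independent, and the vector $v$ attached to the orbit of $\bar u(\eta)$ is cyclic for $G$.*

**Proof.** *One good parameter.* As $f_j'$ is increasing, $af_j'(a)>0$ on one of the two open half-lines. On it, $1-\gamma f_j''(a)$ covers a subinterval of $(0,1)$. Choose $a_1,\dots,a_S$ in these half-lines so that the numbers $\mu_j=1-\gamma f_j''(a_j)$ are independent. Let $\eta_0\in\Theta$ have $z_j=a_je_j$, and all other columns equal to $e_n$. Then $G=\operatorname{diag}(\mu)$.

At $\eta_0$, each fitted value $w=a_j(1+u_j)$ evolves on its own. It starts at $0$, and each update sends it either to $0$ or to $w-\gamma f_j'(w)+\sigma\gamma f_j'(a_j)$. The map $w\mapsto w-\gamma f_j'(w)$ is strictly increasing. If $a_j>0$, then $f_j'(a_j)>0$ and all these updates preserve $w<a_j$. If $a_j<0$, they preserve $w>a_j$. So no $u_j$ ever vanishes. Since $h$ acts coordinatewise, $v$ has no zero entry and is cyclic.

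*Independence.* For $\alpha\ne\alpha'$, the product of $\mu^\alpha-\mu^{\alpha'}$ over all orderings of the eigenvalues is a polynomial in $G$. It is analytic on $\Theta$ and non-zero at $\eta_0$. The eigenvalues are therefore independent on a set $\Theta'$ of full measure.

*A local test for cyclicity.* Near any $\eta_1\in\Theta$ we construct an analytic function which, on $\Theta'$, is non-zero exactly when $v$ is cyclic. By Theorem 3, $G(\eta_1)$ is a strict contraction for some norm. Hence there are a complex ball $\mathcal U$ around $\eta_1$, a ball $\mathcal B\subset\mathbb C^S$ around $0$, and constants $\rho<1$ and $K$, such that $\Phi$ is holomorphic on $\mathcal U\times\mathcal B$ and

$$\|\Phi(u)\|\le\rho\|u\|,\qquad\|G^{-1}\|\le K.$$

Replacing $\bar u$ by a later iterate does not affect cyclicity. After doing so and shrinking $\mathcal U$, we may assume that $\bar u$ is holomorphic on $\mathcal U$ with values in $\mathcal B$.

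Choose $k\ge2$ with $K\rho^{k+1}<1$, and set

$$\chi(x)=\prod_{2\le|\alpha|\le k}(x-\mu^\alpha)=\sum_l\chi_lx^l,\qquad\Gamma=\sum_l\chi_l\Phi^l,$$

where $\Phi^l$ is the $l$-th iterate. The $\chi_l$ are polynomials in $G$. On $\Theta'$, expanding $h$ in eigencoordinates gives

$$\Gamma(h(v))=\sum_l\chi_l\,h(G^lv)=\chi(G)v+O(\|v\|^{k+1}). \tag{12}$$

It follows that $\Gamma(\Phi(u))-G\,\Gamma(u)=O(\|u\|^{k+1})$ on $\Theta'\cap\mathcal U$. The Taylor coefficients of the left-hand side are holomorphic in $\eta$, so this holds on all of $\mathcal U$, and locally uniformly by Cauchy's estimates.

The sequence $G^{-t}\Gamma(\Phi^t(\bar u))$ therefore has increments $O\big((K\rho^{k+1})^t\big)$, and converges to a holomorphic function $g(\eta)$. On $\Theta'$, (12) gives $g=\chi(G)v$, where $\chi(G)$ is invertible and commutes with $G$. The required function is $\det[g|Gg|\dots|G^{S-1}g]$.

Near each point of $\Theta$, the vector $v$ is thus cyclic either almost everywhere or nowhere in $\Theta'$. Overlapping neighborhoods fall in the same case, and the first case holds near $\eta_0$. Since $\Theta$ is connected, it holds everywhere. ∎

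### 4.2 From the VAR matrix to the features

By Corollary 4, the VAR matrix generically leaves $S!$ candidates. The step sizes tell them apart.

**Lemma 12.** *Under Assumption 10, for almost every $\eta\in\Theta$ the $\omega_j$ are distinct, and (3) is the only factorization $(v_j,\omega'_j)$ of $A$ such that*

$$\gamma\|v_j\|_D^2=\omega_j'\|v_j\|^2\quad\text{for all }j. \tag{13}$$

**Proof.** The true factorization satisfies (13) by (2). The $\omega_j$ are distinct at the parameter $\eta_0$ of the previous proof, hence almost everywhere. When they are distinct, (6) shows that the vectors $\prod_{k\ne j}\big(C-(2-\omega_k)^{-1}\mathrm{Id}\big)z_j$ are eigenvectors of $C$.

Fix an ordering $\pi$ other than the true one. Its factorization is obtained by $W$-orthogonalizing these eigenvectors in the order $\pi$. After clearing denominators, its vectors are analytic on $\Theta$. It therefore suffices to find one parameter with distinct $\omega_j$ at which this factorization violates (13).

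Take $k<l$ whose order is reversed by $\pi$. Modify $\eta_0$ by adding a small non-zero multiple of $e_k$ to $z_l$. Every other $z_j$ remains $D$-orthogonal to all the rest, so its factor commutes with all the others. The factorization attached to $\pi$ is then obtained by refactoring $R(z_l,\omega_l)R(z_k,\omega_k)$ in the plane of $z_k$ and $z_l$, with $\omega_l$ first, and reordering commuting factors.

The vector that carries $\omega_l$ is the eigenvector of $C$ in this plane for the eigenvalue $1/(2-\omega_l)$. By (2) and (6), it is

$$v=cz_k+z_l,\qquad c=\frac{\gamma\,(2-\omega_l)\langle z_k,z_l\rangle_D}{(\omega_l-\omega_k)\|z_k\|^2}.$$

Using (2) again,

$$\begin{aligned}\gamma\|v\|_D^2-\omega_l\|v\|^2&=c^2(\omega_k-\omega_l)\|z_k\|^2+2c\big(\gamma\langle z_k,z_l\rangle_D-\omega_lz_k^\top z_l\big)\\&=c\,\omega_l\big(\gamma\langle z_k,z_l\rangle_D-2z_k^\top z_l\big).\end{aligned}$$

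This is non-zero, because $\langle z_k,z_l\rangle_D=D_{kk}\,z_k^\top z_l\ne0$ and $\gamma D_{kk}\le1$. ∎

> **Algorithm 2: GLM features from a tail of dual iterates**
>
> **Input:** $r_t=X\beta^{(t_1+t)}$ for $t\ge0$, the constant $\gamma$, and the functions $f_i''$.
>
> 1. Set $\hat r=\lim r_t$ and $D=\operatorname{diag}(f_i''(\hat r_i))$.
> 2. Let $\Lambda$ be the set of inverses of the poles of $\sum_t(r_t-\hat r)\zeta^t$. Keep those that are not products of two or more elements of $\Lambda$.
> 3. Define $E$ and $A$ by taking these numbers as eigenvalues, and the corresponding residues as eigenvectors.
> 4. Among the factorizations of $A$ given by Theorem 3 for $\langle\cdot,\cdot\rangle_D$, select the one that satisfies (13).
> 5. **Return** the components of $\hat r$ along $v_1,\dots,v_S$.

**Theorem 13 (Recovery for sparse GLMs).** *Let Assumption 10 hold, and start coordinate descent at $0$. For almost every $X$ with $1\le S<n$, and for every $t_1$, Algorithm 2 returns $(\hat\beta_1x_1,\dots,\hat\beta_Sx_S)$.*

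**Proof.** There are countably many choices of support, signs and sign history. We may therefore assume the conclusions of Lemmas 1, 11 and 12. Expanding $h$ in eigencoordinates gives, for all $t$ at least some $t_2$, an absolutely convergent series

$$r_t-\hat r=\sum_{|\alpha|\ge1}c_\alpha(\mu^\alpha)^t.$$

Since $v$ is cyclic, $c_{e_j}$ is a non-zero eigenvector of $A$ for $\mu_j$. Up to a polynomial, the generating function in Step 2 equals $\sum_\alpha c_\alpha(\zeta\mu^\alpha)^{t_2}/(1-\zeta\mu^\alpha)$. The $\mu^\alpha$ are distinct and tend to $0$, so this function is meromorphic on $\mathbb C$. Its poles are the $\mu^{-\alpha}$ with $c_\alpha\ne0$, and its residues are multiples of these $c_\alpha$.

Thus $\Lambda$ consists of monomials $\mu^\alpha$ and contains every $\mu_j$. By independence, Step 2 keeps exactly the $\mu_j$, and Step 3 finds $E$ and $A$. By Lemma 12, Step 4 finds the lines $\mathbb Rx_j$ in their order of update. Finally, $\hat r=\sum_j\hat\beta_jx_j$. ∎

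For logistic regression $f_i''(t)=e^t/(1+e^t)^2$, so the procedure uses neither the labels nor $\lambda$. When these are known, (10) gives each selected feature up to its sign. This is the best possible, since changing the signs of $x_j$ and $\beta_j$ together leaves the dual iterates unchanged.

Algorithm 2 reads infinitely many exact iterates. For approximate recovery, finitely many rounded ones are enough.

**Corollary 14.** *In the setting of Theorem 13, let $X$ be random with a density, and fix $t_1$ and $\varepsilon>0$. There are $m\in\mathbb N$ and an exceptional event of probability at most $\varepsilon$ with the following property. Outside this event, if $1\le S<n$, the iterates $X\beta^{(t_1)},\dots,X\beta^{(t_1+m)}$, known to within $1/m$, determine $S$ exactly and every $\hat\beta_jx_j$ to within $\varepsilon$.*

**Proof.** Choose a compact set of designs on which Lemma 1 and Theorem 13 apply, and which misses probability at most $\varepsilon$ of the event $1\le S<n$. On this set the iterates and $\hat\beta$ are continuous, and the support is locally constant by non-degeneracy. If no $m$ worked, a convergent subsequence of pairs of counterexamples would give two designs in the set with the same tail and different outputs. This contradicts Theorem 13. ∎

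## Conclusion

The VAR model behind dual extrapolation determines the selected features of a sparse GLM up to an explicit, generically finite ambiguity. For the Lasso, the full VAR matrix generically has one factorization, while its restriction to late iterates can admit $2^{S-1}$. For non-quadratic analytic losses there are generically $S!$ factorizations, and the step sizes single out the true one. Proximal gradient descent, in contrast, leaves a continuum of designs as soon as $S\ge3$.

These are identifiability results. We give no bound on their conditioning, which can be expected to deteriorate quickly with $S$. Theorems 9 and 13 leave out the case $S=n$. The statements for almost every $X$ also do not cover designs constrained to have unit-norm columns, although Theorem 3 and the first part of Theorem 7 do. Whether normalization generically removes the ambiguity of Theorem 9 remains open.
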